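# Adversarially Robust Nash Equilibria Against Persistent Attackers: Existence with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study general-sum Markov games in which an attacker takes over up to $k$ of $n$ agents at deployment. Nika et al. (2024) proved that an Adversarially Robust Nash Equilibrium (ARNEQ) exists when the attacker may pick new agents in every round. We extend this theorem to every attacker whose choice of agents is constrained by a finite automaton. This includes the *persistent* attacker, who picks its agents once. An exact equilibrium always exists. An $\epsilon$-equilibrium needs only $O(\epsilon^{-d})$ states of shared memory, whatever the numbers of states and actions, where $d$ depends only on the attack model. The earlier theorem is recovered at $d=0$. For the persistent attacker, $d=n\big(\binom{n-1}{k}-1\big)$, and we prove that this exponent is optimal for all $n$ and $k$. We also give an algorithm that needs no assumption on the stage games, and a potential function for cooperative games.

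## 1 Introduction

An agent deployed alongside others cannot be sure that they will run the policies they were trained with. Some may be faulty, and some may be controlled by an attacker. Nika et al. (2024) introduced the ARNEQ for this situation: each agent maximizes its return against the worst corruption of up to $k$ others. Their main theorem states that a stationary ARNEQ exists in every finite discounted Markov game.

That theorem minimizes over the corrupted set separately in each state, so it concerns an attacker who can move freely between agents. The threat described in the same paper, and the loss of its training algorithm, fix the corrupted set for the whole episode. The difference matters. An attacker who stays in place can be identified from its actions, and it may act so as to avoid identification. The state-wise Bellman equation then fails, and the stationary ARNEQ can be far from an equilibrium (Example 1).

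We therefore ask whether equilibria exist against attackers with restricted movement, and how much the agents must remember. Our contributions are as follows.

- First, we prove existence for all finite-automaton attack models, with a memory bound independent of the numbers of states and actions (Theorem 1).
- Second, for the persistent attacker, we prove a lower bound with exactly the same exponent of $1/\epsilon$ (Theorem 2).
- Third, we compute $\epsilon$-equilibria in polynomial time when the attack model and the numbers of agents and actions are fixed (Theorem 3).
- Finally, for common rewards and a persistent attacker, we show that unilateral improvement terminates in any policy class (Theorem 4).

### 1.1 Other Related Work

#### 1.1.1 Corrupted agents.

Li et al. (2024) study equilibria of cooperative games with one persistently corrupted agent, drawn from a given prior. Sun & Wang (2026) bound the regret of a centralized team facing a fixed hidden coalition. Our rewards are general-sum and no prior is given. Neither work bounds equilibrium memory.

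#### 1.1.2 Robust games.

Aghassi & Bertsimas (2006) prove existence for one-shot robust games. Kardeş et al. (2011) extend the theorem of Fink (1964) to uncertainty that is resolved separately in each state. Wang & Si (2026) treat uncertainty that persists over time, for a single agent.

#### 1.1.3 Beliefs and memory.

Equilibria based on common beliefs are studied by Nayyar et al. (2014) and Vasal et al. (2019). Sang & Maheshwari (2026) obtain finite-memory approximations when beliefs do not depend on strategies, which fails here. Our public, randomly updated memory is the kind used by Hansen et al. (2025) in zero-sum games.

We use several classical ideas: belief splitting (Aumann & Maschler, 1995), belief grids (Lovejoy, 1991), self-generation (Abreu et al., 1990), arbitrage arguments (Nau & McCardle, 1990) and lexicographic potentials (Harks et al., 2013). Exact existence follows from a fixed-point argument of standard type. The main new results are the matching memory bounds.

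## 2 Problem Formulation

This section fixes the game, the attacker and the agents' objective.

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\Delta(X)$ for the distributions on $X$. For a nonnegative vector $\ell$, let $|\ell|$ be the sum of its entries.

### 2.1 Preliminaries

A Markov game has agents $[n]$, $S$ states, rewards $\mathcal R_i(s,a)\in[0,1]$, a kernel $\mathcal P$, an initial distribution $\mu$ and a discount factor $\gamma<1$. Let $H=1/(1-\gamma)$. Action sets have size at most $A$ and may depend on the state. States and executed joint actions are public. Fix $k<n$, and let $\mathcal N_i$ be the family of subsets of $[n]\setminus\{i\}$ of size at most $k$.

A policy maps public histories to mixed actions.

**Definition 1** *A controller with memory set $Z$ is a joint policy of the following form. The first memory state is drawn given $s_0$. At $(s,z)$, the agents act independently according to $x_j(\cdot|s,z)$. The next memory state is drawn given $(s,z,a,s')$. The controller is deterministic if all memory draws are deterministic.*

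The memory state is part of the public history, so the attacker sees it too.

### 2.2 Attack Model

For each victim $i$, an attack model specifies:

- a set of *modes* $Q_i=[m_i]$;
- a nonempty set $Q_i^0\subseteq Q_i$ of initial modes;
- a nonempty set $\Gamma_i(q)\subseteq\mathcal N_i\times Q_i$ for each mode $q$.

The attacker picks an initial mode before play begins. In mode $q$ it picks a *move* $\delta=(K,a_K,q')$ with $(K,q')\in\Gamma_i(q)$. The agents in $K$ then play $a_K$, the others simultaneously follow their policies, and the mode becomes $q'$. The attacker may randomize and use the entire past. The agents observe neither $K$ nor the mode.

Define
$$m=\max_i m_i,\qquad d=\sum_{i}(m_i-1).$$

The *mobile* attacker has one mode and may use any $K\in\mathcal N_i$ in any round, so $d=0$.

The *persistent* attacker has one mode for each $k$-subset $K$ of $[n]\setminus\{i\}$. All modes are initial, and $\Gamma_i(K)=\{(K,K)\}$. Smaller coalitions are covered because corrupted agents can imitate honest ones. Here $d=n\big(\binom{n-1}{k}-1\big)$.

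Other examples include attackers who enlarge their coalition over time, or who may replace it a bounded number of times.

### 2.3 Defense Objective

Agent $i$ maximizes
$$U_i(\pi)=\inf_{\sigma}\ \mathbb E^{\pi,\sigma}\Big[\sum_{t\ge0}\gamma^t\mathcal R_i(s_t,a_t)\Big],$$
where $\sigma$ ranges over the attacks on $i$ that the model allows.

## 3 Theoretical Results

We state the existence theorem, show that its memory bound is optimal, and then turn to computation. All proofs are in the Appendix.

### 3.1 Existence of Adversarially Robust Nash Equilibria

**Definition 2** *A joint policy $\pi$ is an $\epsilon$-ARNEQ if $U_i(\pi_i',\pi_{-i})\le U_i(\pi)+\epsilon$ for every $i$ and every history-dependent $\pi_i'$. It is an ARNEQ if this holds with $\epsilon=0$.*

**Example 1** Take $n=3$, $k=1$ and one state. Agents 2 and 3 each earn 1 for working and 0 for resting. Agent 1 selects one of them and earns 1 if that agent works. In the unique equilibrium of Nika et al., agents 2 and 3 work and agent 1 selects uniformly. This gives agent 1 the value $H/2$ against the persistent attacker. Selecting agent 2 until it first rests, and agent 3 afterwards, guarantees $H-1$.

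**Theorem 1** *For every finite Markov game, every attack model and every $\epsilon\in(0,H]$:*

*(a) An ARNEQ exists, without shared randomness. If $d=0$, it can be chosen stationary.*

*(b) For an absolute constant $C$, some controller is an $\epsilon$-ARNEQ and has*
$$|Z|\le\left(\frac{C\,m^2H^{3/2}\log(2H)}{\epsilon}\right)^{d}.$$

*(c) Some deterministic controller is an $\epsilon$-ARNEQ and has $|Z|\le\lceil 12mH^2/\epsilon\rceil^{2d+n}$.*

For the mobile attacker, the policy in (a) satisfies the state-wise definition of Nika et al., so Theorem 1 contains their existence theorem. In general, truncating the equilibrium in (a) and storing the history would take $(SA^n)^{O(H\log(2H/\epsilon))}$ memory states. Parts (b) and (c) remove both the dependence on $S,A$ and the exponential dependence on $H$.

*Proof sketch for (b).* The memory holds a rounded posterior over the mode of each victim's attacker. Rounding violates Bayes' rule. We therefore take a fixed point in auxiliary games in which the rounding leaks a little information about the mode, which nearly restores Bayes' rule. The leaks add up in relative entropy, so their effect over $H$ rounds grows only as $\sqrt H$. □

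### 3.2 Optimality of the Memory Bound

**Theorem 2** *Let $1\le k\le n-2$ and $0<\gamma<1$, and consider the persistent attacker. There is $c=c(n,\gamma)>0$ such that, for every $\epsilon>0$, some game has no $\epsilon$-ARNEQ controller with fewer than $c\,\epsilon^{-d}$ memory states. The number of actions is bounded in terms of $n$. The bound holds even if the controller may also use the round number.*

Fix $n,k$ and $\gamma\in(0,1)$. By Theorems 1 and 2, the worst-case number of memory states against the persistent attacker is
$$\Theta\Big(\epsilon^{-n\left(\binom{n-1}{k}-1\right)}\Big)\qquad(\epsilon\to0).$$
In particular, stationary equilibria exist in all games if and only if $k\in\{0,n-1\}$.

### 3.3 Computing an Equilibrium

**Theorem 3** *Fix $n$, $A$ and the attack model. Given a game with rational data, an $\epsilon$-ARNEQ controller can be computed in time polynomial in the input size, $H$ and $1/\epsilon$.*

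This also gives a model-based learning procedure. Suppose every row of an estimated kernel has $\ell_1$ error at most $\iota$. By coupling, every return changes by at most $H^2\iota/2$. An $\epsilon$-ARNEQ of the estimated game is thus an $(\epsilon+H^2\iota)$-ARNEQ of the true game.

If all state-action pairs are visited infinitely often, replanning with $\epsilon\to0$ drives the equilibrium gap to zero almost surely. The stage-game condition of Nika et al. (their Assumption 3) is not needed. The guarantee concerns the gap, and the policies themselves need not converge.

### 3.4 Cooperative Games

Nika et al. ask whether a restricted attack model can preserve potential structure. For common rewards, persistence does.

**Theorem 4** *Suppose all agents have the same reward and the attacker is persistent. Consider any sequence of joint policies in which each step changes one agent's policy and raises that agent's $U_i$ by at least $\epsilon$. The sequence has fewer than*
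$$\binom{\lfloor H/\epsilon\rfloor+k+1}{k+1}$$
*steps. Hence every product of nonempty policy classes contains a joint policy from which no agent gains $\epsilon$ or more within its class.*

The bound does not depend on $n$, $S$ or $A$. The classes may consist, for example, of stationary or neural policies.

## 4 Concluding Discussion

We extended the existence of ARNEQ to attackers with restricted movement, and found the exact memory exponent for the persistent attacker. The results assume public actions and evaluate deviations from the start of play.

Several questions remain open. The games in Theorem 2 have $\Theta(\epsilon^{-d})$ states, so a fixed game may need less memory as $\epsilon\to0$. We have not shown that the factor $H^{3/2}$ is optimal. For deterministic controllers, we know only that the exponent lies between $d$ and $2d+n$. Finally, Theorem 4 covers unilateral improvements but not simultaneous gradient steps.

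# Appendix

## A Proof of Existence (Theorem 1)

We give local conditions that certify an equilibrium, and then obtain them from a fixed point.

### A.1 Auxiliary Results

We describe a joint policy on a countable set of *nodes*, each with finitely many possible successors. Every node $v$ other than the root $\circ$ carries a state. At such a node, $\mathcal R_i(v,a)$ is the reward, $\gamma_v=\gamma$, and $D_i(v,q)$ is the set of moves available in mode $q$.

The root represents the choice of the initial mode and is never revisited. There, each agent has one dummy action, the reward is $0$, $\gamma_\circ=1$, and the next state has law $\mu$. For every $q$, the set $D_i(\circ,q)$ consists of the moves that corrupt nobody and lead into $Q_i^0$.

At $v$, agent $j$ plays $x_j(\cdot|v)$. The next node is drawn from a kernel $T(\cdot|v,a)$ whose state marginal is that of the game. To analyze victim $i$, we also allow a kernel $T_i(\cdot|v,a,q')$ that has the same state marginal but depends on the attacker's next mode. We call the resulting process the *$T_i$-game*. When $T_i=T$, it is the real game.

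A *certificate* consists of beliefs $b_i(v)\in\Delta(Q_i)$, attacks $y_i(\cdot|v,q)\in\Delta(D_i(v,q))$ and values $w_i(v)\in[0,H]^{Q_i}$. For a move $\delta=(K,\hat a_K,q')$, put
$$p_\delta(a_{-i})=\mathbf 1\{a_K=\hat a_K\}\prod_{j\notin K\cup\{i\}}x_j(a_j|v),$$
$$G_i(v,a_i,\delta)=\sum_{a_{-i}}p_\delta(a_{-i})\Big[\mathcal R_i(v,a)+\gamma_v\sum_{v'}T_i(v'|v,a,q')\,w_i(v',q')\Big].$$
Note that $G_i\in[0,H]$. Define the unnormalized posterior $\ell=\ell_i(v,a_{-i})$ by
$$\ell(q')=\sum_q\ \sum_{\delta\in D_i(v,q)\text{ leading to }q'}b_i(v,q)\,y_i(\delta|v,q)\,p_\delta(a_{-i}).$$
Then $\sum_{a_{-i}}|\ell|=1$.

The certificate has *slack* $\eta$ if the following hold for all $i,v$, all $q$ and $\delta\in D_i(v,q)$ in (C1), and all $a_i$ in (C2) and (C3):
$$\sum_{a_i}x_i(a_i|v)\,G_i(v,a_i,\delta)\ge w_i(v,q)-\eta,\tag{C1}$$
$$\sum_{q,\delta}b_i(v,q)\,y_i(\delta|v,q)\,G_i(v,a_i,\delta)\le\langle b_i(v),w_i(v)\rangle+\eta,\tag{C2}$$
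$$\sum_{a_{-i},v',q'}\Big|\ell(q')\,T_i(v'|v,a,q')-|\ell|\,T(v'|v,a)\,b_i(v',q')\Big|\le\frac{\eta}{H}.\tag{C3}$$

**Lemma 1** *If a certificate has slack $\eta$, then agent $i$ gains at most $6\eta H$ by deviating in the $T_i$-game.*

**Proof:** We drop the index $i$ from $b,y,w$. Summing (C1) along the play with discounting shows that, against every attack, following $x_i$ earns at least $w(\circ,q)-\eta(H+1)$. This holds for every $q$, so
$$U_i(x)\ge\langle b(\circ),w(\circ)\rangle-\eta(H+1).\tag{1}$$

Now let the attacker use $y$. For a policy $\pi_i'$, let $J(v,q;\pi_i')$ be the return from node $v$ and mode $q$. For $\nu\in\mathbb R_+^{Q_i}$, set
$$f(v,\nu)=\sup_{\pi_i'}\sum_q\nu(q)\big(J(v,q;\pi_i')-w(v,q)\big).$$
This is a supremum of linear functions with coefficients in $[-H,H]$. It is therefore positively homogeneous and $H$-Lipschitz in $\ell_1$. Let $E=\max\{0,\sup_{v\ne\circ}f(v,b(v))\}\le H$.

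Condition on the first round. After observing $(a,v')$, the victim faces the mode weights $\nu_{a,v'}(q')=\ell(q')T_i(v'|v,a,q')$. Hence (C2) gives
$$f(v,b(v))\le\eta+\gamma_v\max_{a_i}\sum_{a_{-i},v'}f(v',\nu_{a,v'}).$$
By (C3), replacing each $\nu_{a,v'}$ with $|\ell|T(v'|v,a)b(v')$ changes the sum by at most $\eta$. By homogeneity, the new sum is at most $E$. Thus $f(v,b(v))\le2\eta+\gamma_vE$.

It follows that $E\le2\eta H$ and $f(\circ,b(\circ))\le2\eta(H+1)$. Together with (1), this bounds the gain by $3\eta(H+1)\le6\eta H$. □

We parametrize beliefs by stick-breaking. For $\beta\in[0,1]^{m_i-1}$, let
$$\phi(\beta)_q=\beta_q\prod_{r<q}(1-\beta_r),\qquad\text{with }\beta_{m_i}=1.$$
This is the law of the first success in independent trials. So $\phi$ is affine in each coordinate, and $\|\phi(\beta)-\phi(\beta')\|_1\le2\|\beta-\beta'\|_1$.

**Lemma 2** *Introduce variables $\beta_i(v,a_{-i})\in[0,1]^{m_i-1}$. Suppose all $b_i$ and $T_i$ are prescribed continuous functions of $\beta$. Then there are $x,y,w,\beta$ that satisfy (C1) and (C2) with $\eta=0$, and for which*
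$$\ell_i(v,a_{-i})=|\ell_i(v,a_{-i})|\;\phi\big(\beta_i(v,a_{-i})\big).\tag{2}$$

**Proof:** We use the theorem of Fan (1952) and Glicksberg (1952). It states that a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

The tuples $(x,y,w,\beta)$ form such a set in the product topology. Given a tuple, compute $G$ and $\ell$ from it, and map it to all $(x',y',w',\beta')$ such that:

- $w_i'(v,q)$ is the minimum of the left side of (C1) over $\delta\in D_i(v,q)$, and $y_i'(\cdot|v,q)$ is supported on the minimizers;
- $x_i'(\cdot|v)$ is supported on the actions that maximize the left side of (C2);
- $\beta_i'(v,a_{-i})$ solves $\beta'_q\sum_{r\ge q}\ell(r)=\ell(q)$ for all $q<m_i$.

These sets are nonempty and convex. The graph is closed because $G$ and $\ell$ are continuous.

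At a fixed point, (C1) is immediate. The maximum over $a_i$ in (C2) equals the average under $x_i$, which is $\langle b_i(v),w_i(v)\rangle$ by the first condition. The third condition gives $\sum_{r\ge q}\ell(r)=|\ell|\prod_{r<q}(1-\beta_r)$ by induction on $q$, and (2) follows. □

### A.2 The Proof of Theorem 1

Throughout, $b_i(\circ)$ is uniform.

**Part (a).** Let the non-root nodes be all finite histories, including those of probability zero. Let $T_i=T$ append $(a,s')$ to the history, and prescribe $b_i(v,a,s')=\phi(\beta_i(v,a_{-i}))$. Apply Lemma 2. By (2), condition (C3) holds with $\eta=0$, so Lemma 1 gives an exact ARNEQ.

If $d=0$, let the non-root nodes be the states instead. Then (C3) holds trivially with $T_i=T$, and we obtain a stationary ARNEQ. For the mobile attacker, (C1) says that $x_i(\cdot|s)$ guarantees $w_i(s)$ in the stage game at $s$, and (C2) says that no mixed action guarantees more. This is Definition 2 of Nika et al., with $V_i^*=w_i$.

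**Part (b).** Put
$$\lambda=H^{-1/2},\qquad h=\frac{\epsilon}{32m^2H^{3/2}},\qquad\kappa=4mh.$$

*The controller.* Let $\mathbb G$ consist of $1/2$, the points $\lambda((1+h)^j-1)<1/2$ for integers $j\ge0$, and their reflections about $1/2$. Then $|\mathbb G|=O(h^{-1}\log(2H))$. Every $t\in[0,1]$ lies in a grid interval of length at most $h(\min\{t,1-t\}+\lambda)$.

Take $Z=\prod_i\mathbb G^{m_i-1}$, which has the claimed size. The non-root nodes are the pairs $(s,z)$, with $b_i(s,z)=\phi(z_i)$. Under $T$, each $z_i'$ is obtained by rounding the coordinates of $\beta_i(v,a_{-i})$ to the endpoints of their grid intervals without bias. All roundings are independent of each other and of $s'$. This kernel is continuous in $\beta$.

*The rounding error.* Write $\bar b=\phi(\beta_i(v,a_{-i}))$ and $b'=\phi(z_i')$. Since $\phi$ is affine in each coordinate, $\mathbb E\,b'=\bar b$.

Each $\bar b(q)$ is a product of at most $m$ factors $f_r\in[0,1]$, and rounding changes $f_r$ by at most $h(f_r+\lambda)$. Expand the perturbed product. The term in which a nonempty set $J$ of factors is perturbed has absolute value at most
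$$h^{|J|}\prod_{r\in J}(f_r+\lambda)\prod_{r\notin J}f_r\le(2h)^{|J|}\big(\bar b(q)+\lambda\big).$$
Since $2mh\le1$, we have $(1+2h)^m-1\le\kappa$. Summing over $J$ gives
$$|b'(q)-\bar b(q)|\le\kappa\big(\bar b(q)+\lambda\big).\tag{3}$$

*The auxiliary games.* Define
$$T_i(s',z'|v,a,q')=T(s',z'|v,a)\,\frac{b'(q')+\lambda}{\bar b(q')+\lambda}.$$
Because $\mathbb E\,b'=\bar b$, this is a probability kernel with the correct state marginal. It is continuous in $\beta$, so Lemma 2 applies. By (2) and (3), each summand in (C3) equals
$$|\ell|\,T(v'|v,a)\,\frac{\lambda\,|\bar b(q')-b'(q')|}{\bar b(q')+\lambda}\le|\ell|\,T(v'|v,a)\,\lambda\kappa.$$
The certificate thus has slack $Hm\lambda\kappa$. By Lemma 1, agent $i$ gains at most $6m\kappa H^{3/2}$ in the $T_i$-game.

*Return to the real game.* By (3), $|T_i/T-1|\le\kappa$ on the support of $T$. Hence $\mathrm{KL}(T_i\|T)\le\chi^2(T_i\|T)\le\kappa^2$.

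Fix any policy of agent $i$ and any attack. Play through round $t$ involves $t+1$ memory draws. By the chain rule and Pinsker's inequality, its laws in the two games are within total variation distance $\kappa\sqrt{t+1}$. By Cauchy–Schwarz, the returns differ by at most
$$\kappa\sum_{t\ge0}\gamma^t\sqrt{t+1}\le\kappa H^{3/2}.$$
This is uniform over policies and attacks. The gain in the real game is therefore at most $(6m+2)\kappa H^{3/2}\le\epsilon$.

**Part (c).** Start from the certificate on histories built in (a). Let $\eta=\epsilon/(6H)$ and $L=\lceil2mH/\eta\rceil$. Each history carries $d$ stick-breaking coordinates, which define its beliefs, and $d+n$ value coordinates. Divide the range of each coordinate into $L$ equal intervals, and label the history by its cell. There are $L^{2d+n}$ labels. Two histories with the same label have beliefs within $\eta/H$ in $\ell_1$ and values within $\eta$.

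For each pair (last state, label) that occurs, choose one representative history. The node $(s,z)$ inherits $x,y,b,w$ from its representative, and the root keeps its data. After $(a,s')$, the memory becomes the label of the representative extended by $(a,s')$.

This controller is deterministic. In each of (C1)–(C3), we have only replaced successors by histories with the same label, so the slack is at most $\eta$. Lemma 1 completes the proof. □

## B Proof of the Memory Lower Bound (Theorem 2)

The game reveals $d$ prices in its first round. Later, the agents must quote these prices in a state that does not display them. An inaccurate quote gives some agent a gain against every coalition at once.

We use rewards bounded in absolute value by a function of $n$ and $\gamma$. Mapping all rewards affinely into $[0,1]$ changes only the constant $c$.

### B.1 The Game

Let $\mathcal K_i$ be the family of $k$-subsets of $[n]\setminus\{i\}$, and let $M=|\mathcal K_i|$. For each $i$, fix $K_i\in\mathcal K_i$ and a partner $j(i)\notin K_i\cup\{i\}$. The partner exists because $k\le n-2$. Let
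$$I=\{(i,K):K\in\mathcal K_i\setminus\{K_i\}\},$$
so that $|I|=d$. Put $B=2d$, $\kappa=1/(2B)$ and $c_0=4^{-n}/(2M)$. A finite set $\Theta\subset[1,2]^I$ will be chosen at the end.

**Round 0.** The initial state $\theta$ is uniform on $\Theta$. Each agent chooses $e_i\in\{\pm1\}$ and receives
$$e_i\big(c_0-\mathbf 1\{e_j=1\text{ for all }j\ne i\}\big).$$
If some $e_j=-1$, play moves to an absorbing state with zero reward. Otherwise it moves with equal probability to an *exchange* state that records $\theta$, or to a single *auction* state that does not.

**Round 1.** In both states, each agent $i$ decides whether to *veto*, and chooses a sign $\xi_\alpha\in\{\pm1\}$ for each $\alpha=(i,K)\in I$. At the auction, $j(i)$ also chooses a price $\zeta_\alpha\in\{1,2\}$.

These choices determine numbers $g_{i,K}$ for all $i$ and $K\in\mathcal K_i$. Starting from zero, each $\alpha=(i,K)\in I$ adds the following amounts.

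| State | to $g_{i,K}$ | to $g_{i,K_i}$ | to $g_{j(i),K_i}$ |
|---|---|---|---|
| Exchange | $-\xi_\alpha$ | $\xi_\alpha\theta_\alpha$ | $0$ |
| Auction | $-\kappa\xi_\alpha$ | $\kappa\xi_\alpha\zeta_\alpha$ | $-\kappa\xi_\alpha\zeta_\alpha$ |

Thus $|g_{i,K}|\le B$ always, and $|g_{i,K}|\le\kappa B$ at the auction. Moreover, $g_{i,K}$ does not depend on the round-1 actions of the agents in $K$. Agent $i$ receives $1/(\gamma(B+1))$ times
$$\sum_{K\in\mathcal K_i}(B+g_{i,K})\,\mathbf 1\{\text{nobody outside }K\cup\{i\}\text{ vetoes}\}-B-\mathbf 1\{i\text{ vetoes}\}.\tag{4}$$
Play then moves to the absorbing state.

### B.2 Auxiliary Results

Fix a controller, and call $(\theta,z_0)$ a *context*. The law of the context does not depend on the coalition. Neither does the law of the round-1 state and memory, given the context and $e=(1,\dots,1)$. In this subsection, expectations are conditional on both.

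Let $\rho_j$ be the probability that the controller makes $j$ veto, and let $\rho=\sum_j\rho_j$. Let $w_i^K$ be the worst-case expected discounted round-1 reward of $i$ against coalition $K$.

All summands in (4) are nonnegative. Coalition $K$ cannot affect its own summand, and it removes all the others when all its members veto. Hence
$$(B+1)w_i^K=\mathbb E\big[(B+g_{i,K})\mathbf 1\{\text{nobody outside }K\cup\{i\}\text{ vetoes}\}\big]-B-\rho_i.\tag{5}$$
In particular, $w_i^K\in[-1,1]$.

Let $u_i=\min_Kw_i^K$. Let $u_i^*$ be the largest value of this minimum that $i$ can reach by changing its round-1 play. Let $\bar\zeta(z)\in[1,2]^I$ be the vector of mean prices at the auction with memory $z$, and let $z_1$ be the memory given that the auction is reached.

**Lemma 3** *There is $C_0=C_0(n)$ such that, in every context,*
$$\mathbb E\|\theta-\bar\zeta(z_1)\|_1\le C_0\sum_i(u_i^*-u_i).$$

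**Proof:** For agent $i$, give weight $1$ to $K_i$ and weight $\theta_{(i,K)}$ to every other $K\in\mathcal K_i$. Let $F_i$ be the weighted mean of the numbers $\mathbb E\,g_{i,K}$. The exchange contributes zero to $F_i$. By (5), $(B+1)u_i\le F_i$.

Let $F_i^*$ be the maximum of $F_i$ over $i$'s signs and prices at the auction. This maximization separates over memory states and coordinates. Fix a memory state and $\alpha=(i,K)$, with mean sign $\bar\xi$ and mean price $\bar\zeta$. The sign and the price are independent, since different agents choose them. By optimizing this coordinate, $i$ and $j(i)$ gain, respectively, at least $\kappa/(2M)$ times the nonnegative quantities
$$|\bar\zeta-\theta_\alpha|-\bar\xi(\bar\zeta-\theta_\alpha)\qquad\text{and}\qquad\bar\xi\bar\zeta-\min\{\bar\xi,2\bar\xi\}.$$
Here we used that each weight is at least $1$ and each agent's weights sum to at most $2M$.

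The two quantities sum to at least $|\bar\zeta-\theta_\alpha|$, because $\theta_\alpha\in[1,2]$. The auction has probability $1/2$, so
$$\sum_i(F_i^*-F_i)\ge\frac{\kappa}{4M}\,\mathbb E\|\theta-\bar\zeta(z_1)\|_1.\tag{6}$$

Let $i$ attain $F_i^*$, and let $o_K$ be the resulting contribution of the auction to $\mathbb E\,g_{i,K}$. Then $|o_K|\le\kappa B/2=1/4$, and so $|F_i^*|\le1/4$. At the exchange, let $i$ use the mean signs $2(o_K-F_i^*)\in[-1,1]$. This makes $\mathbb E\,g_{i,K}=F_i^*$ for every $K\ne K_i$. The same holds for $K_i$, since the weighted mean is $F_i^*$. If $i$ also never vetoes, (5) gives
$$(B+1)u_i^*\ge F_i^*-2B\rho.$$

Let $D=(B+1)\sum_i(u_i^*-u_i)$. We have shown that $D\ge\sum_i(F_i^*-F_i)-2nB\rho$. Also $D\ge\rho$, because merely dropping its veto raises agent $i$'s value of (5) by $\rho_i$ for every $K$. Thus $(1+2nB)D\ge\sum_i(F_i^*-F_i)$, and (6) proves the lemma. □

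### B.3 The Proof of Theorem 2

Suppose the controller is an $\epsilon$-ARNEQ. In a given context, let $t_i$ be the mean of $e_i$, and let
$$r_{i,K}=\prod_{j\notin K\cup\{i\}}\frac{1+t_j}{2}.$$
In round 0, coalition $K$ either ends the game or plays all ones. So $U_i=\min_K\mathbb E\,W_i^K$, where the expectation is over contexts and
$$W_i^K=c_0t_i+r_{i,K}\min\Big\{0,\ \frac{1+t_i}{2}\,w_i^K-t_i\Big\}.\tag{7}$$

Define $\psi(u)=u/(2-u)$. On $[-1,1]$ we have $\psi\in[-1/3,1]$, $\psi'\ge2/9$, and
$$\frac{1+t}{2}\,u-t=\frac{2-u}{2}\big(\psi(u)-t\big).\tag{8}$$
In any context, $i$ can secure $u_i^*$ in round 1 and play $t_i=\psi(u_i^*)$. By (7) and (8), this *local deviation* yields $c_0\psi(u_i^*)\ge-c_0/3$ against every $K$.

*Step 1: most contexts are regular.* Call a context *regular* if $t_j\ge-1/2$ for all $j$. If $t_i<-1/2$, then $W_i^K<-c_0/2$ for every $K$. Using the local deviation in exactly these contexts raises $U_i$ by at least $(c_0/6)\Pr(t_i<-1/2)$. Therefore
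$$\Pr(\text{irregular})\le6n\epsilon/c_0.\tag{9}$$

*Step 2: round-1 gains are small.* In a regular context, $r_{i,K}\ge4^{-n}=2Mc_0$. Average (7) over $K$, and keep the second term only for a coalition attaining $u_i$. By (8),
$$\frac1M\sum_KW_i^K\le c_0t_i+c_0\min\{0,\psi(u_i)-t_i\}\le c_0\psi(u_i).$$
In an irregular context, this average is at most $c_0$.

Now $U_i$ is at most the expectation of the average, while using the local deviation everywhere yields $c_0\mathbb E\,\psi(u_i^*)$. Hence
$$\frac{2c_0}{9}\,\mathbb E\big[\mathbf 1_{\rm regular}(u_i^*-u_i)\big]\le\epsilon+\frac{4c_0}{3}\Pr(\text{irregular})\le(1+8n)\epsilon.$$

*Step 3: counting.* Use Lemma 3 in regular contexts. In irregular ones, use (9) and $\|\theta-\bar\zeta\|_1\le d$. This gives
$$\mathbb E\|\theta-\bar\zeta(z_1)\|_1\le C_1\epsilon,$$
where $C_1$ depends on $n$ but not on $\Theta$.

Choose $\Theta$ to be a grid in $[1,2]^I$ with spacing $5C_1\epsilon$ and $|\Theta|\ge(5C_1\epsilon)^{-d}$. By Markov's inequality, at least half of the points of $\Theta$ lie within distance $2C_1\epsilon$ of some $\bar\zeta(z)$. Each $z$ serves at most one point. Thus $|Z|\ge\frac12(5C_1\epsilon)^{-d}$.

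The auction occurs only in round 1, so access to the round number does not affect the argument. □

## C Proof of Polynomial-Time Computability (Theorem 3)

We may assume $\epsilon\le H$. Let $\eta=\epsilon/(6H)$ and $h=\eta/((2n+4)H)$. Take rational $h$-nets in $\ell_1$ of the simplices containing $b_i$, $x_j$ and $y_i(\cdot|q)$. Take an $hH$-net in $\ell_\infty$ of each $[0,H]^{Q_i}$. All dimensions are fixed, so these nets have $(1/h)^{O(1)}$ points.

A *label* is a tuple $(b_i,w_i)_i$ of net points. A *candidate* is a state, or the root, together with a label. A set $\mathcal W$ of candidates *supports* a candidate $v$ if (C1)–(C3) hold at $v$, with slack $\eta$ and $T_i=T$, for some net points $x,y$ and some kernel $T$. The kernel must have the correct state marginal and lead only to non-root members of $\mathcal W$.

For fixed $x,y$, these conditions are linear in $T$. In particular, (C3) reads
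$$\sum_{a_{-i},v'}T(v'|v,a)\,\big\|\ell-|\ell|\,b_i(v')\big\|_1\le\eta/H.$$
Support can therefore be tested by polynomially many linear programs.

The algorithm starts with all candidates and repeatedly deletes one that the remaining set does not support. It stops after polynomially many tests. Suppose a root candidate survives. Then the supporting data form a controller whose memory is the label, and Lemma 1 shows that it is an $\epsilon$-ARNEQ.

It remains to show that a root candidate survives. Take the exact certificate on histories from Theorem 1(a), and round $b,w,x,y$ to the nets. Each $G_i$ changes by at most $nhH$. The vectors $\ell$ change by at most $(n+1)h$ in $\ell_1$, summed over $a_{-i}$. Hence (C1), (C2) and (C3) hold with slacks $(n+2)hH$, $(n+4)hH$ and $(2n+3)hH$, respectively. All three are at most $\eta$.

The set of candidates obtained by this rounding thus supports each of its members. None of them is ever deleted, and one of them is a root candidate. □

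## D Proof of Convergence in Cooperative Games (Theorem 4)

For each $k$-subset $K$ of $[n]$, let $f_K(\pi)$ be the worst-case common return when $K$ is corrupted. Then $U_i=\min_{K\not\ni i}f_K$, and $f_K$ does not depend on $\pi_i$ when $i\in K$.

For $1\le l\le L=\lfloor H/\epsilon\rfloor$, let $\mathcal B_l=\{K:f_K<l\epsilon\}$. Define $c_l=|\bigcap_{K\in\mathcal B_l}K|$ if $\mathcal B_l\ne\emptyset$, and $c_l=k+1$ otherwise. The vector $(c_1,\dots,c_L)$ is nonincreasing with entries in $\{0,\dots,k+1\}$. There are $\binom{L+k+1}{k+1}$ such vectors, so it suffices to show that each step increases the vector lexicographically.

Suppose agent $i$ raises $U_i$ from $u$ to at least $u+\epsilon$. Let $l^*=\lfloor u/\epsilon\rfloor+1$. Then $u<l^*\epsilon\le u+\epsilon\le H$, so $l^*\le L$.

For $l<l^*$, every member of $\mathcal B_l$ contains $i$, both before and after the step. The values of such coalitions do not change, so $\mathcal B_l$ and $c_l$ are unchanged.

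Before the step, $\mathcal B_{l^*}$ has a member that omits $i$. After the step, it consists exactly of its former members that contain $i$. So either it becomes empty, or its intersection keeps all its elements and gains $i$. In both cases $c_{l^*}$ strictly increases. □
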